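# The Competitive Complexity Ratio When the Sample Size Is Unknown

Claude

*Autonomous unpublished manuscript*

Abstract — **Stine and Foster compared the regret of a code for Gaussian data with that of an expert who is given, for each mean, an interval covering the origin. When the sample size is known, the best ratio of regrets is about 3.27 in every dimension. We find the best ratio for one code that must serve every sample size up to $N$, for $p$ independent coordinates of known variance. For fixed $p$ it is asymptotic to $\frac45\ln N/\ln\ln N$ if $p=1$, to $4\sqrt{2\ln N}/\ln\ln N$ if $p=2$, and to $\frac{2p}{p-2}\ln\ln N/\ln\ln\ln N$ if $p\ge3$. As $N\to\infty$, it stays bounded exactly when $p$ is at least of order $\ln\ln N$. If the sample size $n$ has no bound, a series test decides which nondecreasing rates are attainable. In one dimension even $O(n^2)$ is not.**

## I. INTRODUCTION

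A code for Gaussian data with an unrestricted mean cannot have bounded regret. The competitive complexity ratio asks for less. The regret need only be within a constant factor of that of the best expert, where each expert confines every mean to an interval that covers zero. Stine and Foster [14] showed that the smallest such factor is $\rho_0\approx3.26863$, for any number of orthogonal parameters.

Their code is built on the standard error scale, so it changes with the sample size $n$. This is harmless when the data are all in hand. It is not possible when observations are coded or predicted as they arrive, since a single distribution must then serve for every $n$. We ask how much of the result survives this requirement.

In any fixed dimension the ratio becomes unbounded, at the rates shown in Table 1. The problem gets easier as parameters are added, and the constant $\rho_0$ returns once $p/\ln\ln N\to\infty$.

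Table 1: The optimal ratio for a fixed number $p$ of Gaussian means with known variance. The middle column gives asymptotic equivalents. No constant multiple of a rate in the last column is attainable, but the order of every higher power of it is.

| | $n$ known | all $n\le N$ | all $n$ |
|---|---|---|---|
| $p=1$ | $\rho_0$ | $\dfrac45\,\dfrac{\ln N}{\ln\ln N}$ | $n^2$ |
| $p=2$ | $\rho_0$ | $\dfrac{4\sqrt{2\ln N}}{\ln\ln N}$ | $n$ |
| $p\ge3$ | $\rho_0$ | $\dfrac{2p}{p-2}\,\dfrac{\ln\ln N}{\ln\ln\ln N}$ | $(\ln n)^{2/(p-2)}$ |

Section II defines the sequential ratio and reviews earlier work. Section III converts the problem into one of optimal stopping, and Section IV solves the part that depends on returns to the origin. Section V combines these into one formula that is uniform in $p$. Section VI removes the bound on the sample size, and a short discussion follows.

## II. STOCHASTIC COMPLEXITY AND SEQUENTIAL CODES

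The model makes $Y_1,Y_2,\ldots\in\mathbf R^p$ independent $N(\mu,I)$. Put $S_n=Y_1+\cdots+Y_n$ and $Z_n=S_n/\sqrt n$. Probabilities and expectations are computed under $\mu=0$, and $\xi$ denotes a standard normal scalar or vector. Logs are natural, $a=\sqrt{2\pi}$, and
$$T=\ln N,\qquad L=\ln\ln N,$$
with $N$ large. The positive constants $c,C$ may change from line to line.

An expert uses the normalized maximum likelihood code [11] for a box containing the origin. By equations (10) and (12) of [14], applied to each coordinate, the best expert has regret $R(Z_n)$, where
$$R(z)=\sum_{j=1}^p r(z_j),\qquad r(x)=\min_{t\ge0}\Big\{\ln(1+t/a)+\tfrac12(|x|-t)_+^2\Big\}.$$
The function $r$ is even and nondecreasing in $|x|$. For $x\ge0$, the objective has increasing derivative $1/(a+t)+t-x$ on $[0,x]$. Hence the optimal $t$ satisfies $0\le d:=x-t\le1/a$, and $t=0$ if $x\le1/a$. It follows that
$$r(x)\le x^2/2\ \ \text{(with equality if }|x|\le1/a),\qquad 0\le\ln(1+|x|/a)-r(x)\le1. \tag{1}$$
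For $\lambda\ge1$, trying the endpoints $\lambda t$ and $\lambda x-d+|y|$ gives
$$r(\lambda x)\le\lambda^2r(x),\qquad r(\lambda x+y)\le r(x)+\ln\lambda+|y|. \tag{2}$$
The second inequality uses $a+\lambda x-d\le\lambda(a+t)$.

For $\rho>1$ define
$$K(\rho)=\frac1a\int e^{-\rho r(x)}\,dx,\qquad k(\rho)=-\ln K(\rho).$$
The constant of Stine and Foster is the root of $k(\rho_0)=0$. From (1) and (2) we have $\rho_0\ge3$ and
$$k(\rho)\le\tfrac12\ln\rho,\qquad k(\lambda\rho)\ge k(\rho)+\tfrac12\ln\lambda\quad(\lambda\ge1). \tag{3}$$

A *sequential code* assigns a density to the next observation after every history. Let $M_n$ be the ratio of its joint density for $Y_1,\ldots,Y_n$ to the density under $\mu=0$. Then $M_n$ is a nonnegative martingale with $M_0=1$, and the regret at time $n$ is $|Z_n|^2/2-\ln M_n$. For an allowance $\alpha\ge0$, let $\rho^\alpha(N,p)$ be the infimum of those $\rho$ for which some sequential code satisfies
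$$\tfrac12|Z_n|^2-\ln M_n\le\rho R(Z_n)+\alpha\qquad\text{for all data and all }1\le n\le N. \tag{4}$$
The criterion of [14] has $\alpha=0$, and we then write $\rho(N,p)$.

Later work treats either a fixed sample size or a different criterion. Mourtada [8] computes the complexity of a general convex expert at a fixed sample size. Bartlett et al. [2] show that the Gaussian minimax code does not depend on the horizon if regret is measured conditionally on initial observations.

The closest sequential bounds come from the mixtures of Robbins [10]. Agrawal and Ramdas [1] prove that one such mixture has regret at most $\ln(1+|Z_n|)+(1+o(1))\ln\ln n$ when $p=1$ and $|S_n|\le n$. Corenflos [5] finds an iterated-logarithm price for anytime validity in testing. Mixture bounds do not give a finite value of $\rho(N,p)$. Any prior other than the point mass at zero has $M_n<1$ when $Z_n=0$, and the expert has no regret there.

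## III. THE RATIO AS A STOPPING PROBLEM

Condition (4) says that $M_n\ge e^{-\alpha}G_\rho(Z_n)$, where
$$G_\rho(z)=\exp\{|z|^2/2-\rho R(z)\}.$$
Snell's envelope [12] decides when a martingale can dominate a given process, and it is used for this purpose in sequential testing [9]. We give the argument because (4) must hold for every sequence, with no exceptional null set.

Let $g_n$ be positive measurable functions and let $N\le\infty$. Put $V=\sup_\tau Eg_\tau(Z_\tau)$, the supremum being over bounded stopping times $1\le\tau\le N$. If $M_n\ge g_n(Z_n)$ throughout, then optional stopping gives $V\le1$.

Conversely, suppose $V\le1$. Define by backward induction
$$U_N(s)=g_N(s/\sqrt N),\qquad \bar U_n(s)=EU_{n+1}(s+\xi),\qquad U_n(s)=\max\{g_n(s/\sqrt n),\bar U_n(s)\},$$
taking increasing limits if $N=\infty$. Then $\bar U_0(0)=V$, and $EU_n(S_n)\le V$ for every $n\ge1$. For $n\ge1$ the $N(s,I)$ density is bounded by a multiple of the density of $S_{n+1}$, so $\bar U_n(s)$ is finite for every $s$. Code the next observation with the density $\phi(y)U_{n+1}(S_n+y)/\bar U_n(S_n)$, where $\phi$ is the standard normal density. Induction gives $M_n\ge U_n(S_n)$ everywhere. We have proved

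**Lemma 1** *A sequential code with $M_n\ge g_n(Z_n)$ for all data and all $1\le n\le N$ exists if and only if $V\le1$. In particular, (4) is attainable if and only if*
$$V_N(\rho):=\sup_{1\le\tau\le N}EG_\rho(Z_\tau)\le e^\alpha.$$

The reward $G_\rho$ is large when $z$ is far from the origin, and it equals one at the origin. A player can therefore try first for a large excursion and, failing that, wait for a return toward zero. With $\psi(z)=\min(|z|^2,1)$ and $m_0=\lceil e^{T/L}\rceil$, we measure the cost of the return by
$$\ell=\inf_{1\le\tau\le N}E\psi(Z_\tau),\qquad \ell'=\inf_{m_0\le\tau\le N}E\psi(Z_\tau).$$
The value of an excursion is governed by the increasing function
$$F(\rho)=p\,k(\rho)+\tfrac12\rho\ln\rho .$$
For the rest of this section $\rho\ge2$, and all constants are absolute.

*Bounding the value from above.* Put $b_\rho=\sqrt{\rho/2}/a$. By (1) and monotonicity, $\rho r(x)\ge x^2$ for $|x|\le b_\rho$. Thus
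$$G_\rho(z)\le e^{-\rho R(z)/2}\le e^{-|z|^2/2}\le1-\psi(z)/3\qquad\text{if }\|z\|_\infty\le b_\rho. \tag{5}$$

To treat points outside this cube, take exponents $s_j\in[2,\rho]$ and let
$$h(z)=e^{-\sum_j s_jr(z_j)},\qquad H(z)=e^{|z|^2/2}h(z).$$
Then $EH(Z_n)=\prod_jK(s_j)$ for every $n$. Let $\delta=(p\rho)^{-2}$, and suppose that $\lambda^2=n'/n$ lies in $[1,1+\delta]$. Completing the square, and then using Jensen's inequality with (2), gives
$$E[H(Z_{n'})\mid Z_n=z]=\lambda^pe^{|z|^2/2}\,Eh\big(\lambda z+\sqrt{\lambda^2-1}\,\xi\big)\ge e^{-2}H(z).$$
The integers in $[m,2m)$ fall into at most $2/\delta$ runs, each within an interval of length $\delta m$. Take $n'$ to be the last integer of each run. For any stopping time $\tau$ we obtain
$$E[H(Z_\tau);\,m\le\tau<2m]\le2e^2(p\rho)^2\prod_jK(s_j).$$

If $|z_j|>b_\rho$, then $G_\rho(z)\le e^{-(\rho-2)r(b_\rho)}H(z)$, where $s_j=2$ and the other exponents equal $\rho$. Also $r(b_\rho)\ge\frac12\ln\rho-C$ by (1). Summing over $j$ and using (3),
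$$E[G_\rho(Z_\tau);\,m\le\tau<2m,\ \|Z_\tau\|_\infty>b_\rho]\le\exp\{-F(\rho)+C(\rho+\ln p)\}. \tag{6}$$
At most $2T$ such dyadic blocks cover $[1,N]$. Together, (5) and (6) give (7) below.

*Bounding the value from below.* Let $b\ge\sqrt{2L}$ and $\beta=\lceil b^4\rceil$. Inspect the first coordinate of $Z_n$ at the times $1,\beta,\beta^2,\ldots$ not exceeding $m_0$. The number $J$ of inspections lies between $T/(L\ln\beta)$ and $T$. Let $\nu$ be the first inspection at which this coordinate lies in $[b,b+1]$, and let $A$ be the event that there is one.

Each inspection succeeds with the same probability $P_b$, and $ce^{-b^2/2}/b\le P_b\le e^{-b^2/2}$. Thus $JP_b\le1$. Two inspections have correlation $0<\theta\le b^{-2}$. On $[b,b+1]^2$, the ratio of their joint density to the product of the marginals is at most
$$(1-\theta^2)^{-1/2}\exp\{\theta(b+1)^2/(1-\theta^2)\}\le C.$$
The second moment inequality now gives $P(A)\ge JP_b/(1+CJP_b)\ge cJP_b$.

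The other coordinates are independent of the first, so
$$E[G_\rho(Z_\nu);A]\ge BP(A),\qquad B=K(\rho)^{p-1}e^{b^2/2-\rho r(b+1)}.$$
Stop at $\nu$ on $A$, and otherwise use a rule that attains $\ell'$. By (1), $G_\rho\ge1-\rho\psi$. The expected reward is therefore at least $1+(B-1)P(A)-\rho\ell'$, and it is also at least $BP(A)$. We collect these bounds as

**Lemma 2** *For large $N$, all $p$, and $\rho\ge2$,*
$$V_N(\rho)\le1-\ell/3+\exp\{L-F(\rho)+C(\rho+\ln p)\}. \tag{7}$$
*For $b\ge\sqrt{2L}$, put $\Delta=\exp\{L-(p-1)k(\rho)-\rho r(b+1)-C\ln b\}$. Then*
$$V_N(\rho)\ge\Delta,\qquad\text{and}\qquad V_N(\rho)\ge1+\Delta/2-\rho\ell'\ \text{ if }B\ge2. \tag{8}$$

## IV. RESULTS FOR RETURNS TO THE ORIGIN

We now determine $\ell$ and $\ell'$ on the log scale. Since $\ell\le\ell'$, it suffices to bound $\ell'$ above and $\ell$ below. Here $p$ is fixed and constants may depend on it. Embed the walk in a Brownian motion $S_t$, and put $Z_t=S_t/\sqrt t$.

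The upper bounds use the classical device of counting visits. Let $W$ be a weighted count of visits to a set. If the conditional mean of $W$ at the first visit is at most $w^*$, then
$$P(\text{some visit})\ge EW/w^*. \tag{9}$$
We also use the fact that $P(|x+S_j|\le w)$ is largest at $x=0$.

*One dimension.* Let $m=\lceil N^{1/5}\rceil$ and $w=m^{-1/2}$. Put $P_j=P(|S_j|\le w)$, so that $P_0=1$ and $P_j\asymp w/\sqrt j$ for $j\ge1$. By (9), the walk avoids $[-w,w]$ throughout $(m,N]$ with probability at most
$$\sum_{j=0}^mP_j\Big/\sum_{j=0}^NP_j\le C\sqrt{m/N}.$$
At a visit, $Z_n^2\le m^{-2}$. Stopping at the first visit gives $\ell'\le CN^{-2/5}$.

For the lower bound we need a survival estimate of the kind studied by Breiman [3]. Fix $\lambda\ge4$ and start from $S_1=1$. By reflection, the probability of staying positive on $[1,\lambda]$ and ending with $Z_\lambda\ge1$ is
$$P\big(|\sqrt{\lambda-1}\,\xi-\sqrt\lambda|\le1\big)\ge2c_0\lambda^{-1/2},$$
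with $c_0$ absolute. Hence there is an $\eta=\eta(\lambda)\in(0,1)$ such that, with probability at least $c_0\lambda^{-1/2}$, the process $Z_t$ stays above $\eta$ and ends above one. A start with $S_1>1$ only increases this probability.

Given $\delta>0$, choose $\lambda$ with $\lambda^{-\delta}\le c_0$. By scaling and the Markov property, from $|Z_m|\ge1$ the process keeps $|Z_t|\ge\eta$ on $[m,N]$ with probability at least $c_\delta(m/N)^{1/2+\delta}$.

With probability at least $0.31-0.1>0.2$, we have both $|Z_m|\ge1$ and $|Z_n|\ge1/(10m)$ for all integers $1\le n\le m$. On this event, a rule that stops by time $m$ loses at least $(10m)^{-2}$. A rule that continues has conditional expected loss at least $\eta^2c_\delta(m/N)^{1/2+\delta}$. Since $\delta$ is arbitrary, $\ell\ge N^{-2/5-o(1)}$.

*A hitting estimate for $p\ge2$.* Let $D=T^{1/4}$, and call a time interval $(m,me^D]$ a block. The range $(m_0,N]$ contains $J\sim T/D$ consecutive blocks. Call a block good if $|Z_m|\le T$ at its start. All these blocks are good outside an event of probability $e^{-T}$.

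Let $\epsilon\to0$ with $u:=\ln\epsilon^{-2}\le2\sqrt T$, so that $\epsilon^2m_0\ge1$. Let $v$ be $a^{-p}$ times the volume of a ball of radius $\epsilon$. In a good block, set
$$W=\sum_{mT^4<n\le me^D}n^{-1}\,1\{|Z_n|\le\epsilon\}.$$
Given the past at time $m$, each of these $Z_n$ has a mean of length at most $1/T$ and covariance $(1-o(1))I$. Thus the conditional mean of $W$ is $(1-o(1))vD$.

At a first visit at time $i$, the conditional mean of $W$ is at most
$$3\epsilon^2+v\sum_{\lceil\epsilon^2i\rceil<j\le ie^D}\frac{(i+j)^{p/2-1}}{j^{p/2}}.$$
Here we bounded the probability of a visit at time $i+j$ by one for small $j$, and by the maximum of the normal density otherwise. If $p=2$, then $v=\epsilon^2/2$ and the bound is at most $v(u+D+6)$. If $p\ge3$, splitting the sum at $j=i$ gives $Cv(\epsilon^{2-p}+D)$. By (9), a good block contains an integer $n$ with $|Z_n|\le\epsilon$ with conditional probability at least
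$$\frac{(1-o(1))D}{u+D+6}\quad(p=2),\qquad\frac{cD}{\epsilon^{2-p}+D}\quad(p\ge3). \tag{10}$$

*Two dimensions.* Here the stopping threshold should vary with the time remaining. Number the blocks backward, so that block 1 is the last, and put $u_i=(2iD+T^{2/3})^{1/2}$. Uniformly in $i$,
$$D=o(u_i),\qquad u_i-u_{i-1}\sim D/u_i\sim D/u_{i-1}.$$
Also $u_J-u_0\sim u_J\sim\sqrt{2T}$. Fix $\delta\in(0,1)$.

In block $i$, stop as soon as $|Z_n|^2\le e^{-u_i}$. By (10), a good block is passed without stopping with conditional probability at most $e^{-(1-\delta)(u_i-u_{i-1})}$. Consequently
$$\ell'\le\sum_{i=1}^Je^{-u_i}e^{-(1-\delta)(u_J-u_i)}+e^{-(1-\delta)(u_J-u_0)}+e^{-T}\le e^{-(1-\delta-o(1))\sqrt{2T}}.$$

For the lower bound, cover $[1,N]$ by $J=\lceil T/D\rceil$ blocks and allow stopping at real times. Suppose that a block starts with $|Z|\ge1/T$, and let $\epsilon^2=e^{-u}$ with $u\ge T^{1/3}$. We claim that
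$$P\big(|Z|\le\epsilon\text{ somewhere in the block, or }|Z|<1/T\text{ at its end}\big)\le\frac{D+4L}{u}+\frac4{T^2}. \tag{11}$$

To see this, rescale the block to $[1,e^D]$. The first event requires $|S_t|$ to reach $\epsilon e^{D/2}<1/T$, and this is most likely when $|S_1|=1/T$. Since $\ln|x|$ is harmonic, the chance of reaching that radius before the radius $Te^{D/2}$ is then $(D+4L)/(u+2L)$. By Doob's inequality, the outer radius is reached within the block with probability at most $3/T^2$. The second event has probability at most $1/T^2$, by the bound on the normal density. This proves (11).

Let $\ell_i$ be the least expected loss with $i$ blocks remaining, over all starts with $|Z|\ge1/T$. We show by induction that $\ell_i\ge e^{-(1+\delta)u_i}$. This holds for $\ell_0=T^{-2}$. For the inductive step take $u=(1+\delta)u_{i-1}$. For large $N$ the right side of (11) is at most $u_i-u_{i-1}=o(1)$. Off the event in (11), stopping within the block costs at least $e^{-u}$, and continuing costs at least $\ell_{i-1}\ge e^{-u}$. Hence
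$$\ell_i\ge\big(1-(u_i-u_{i-1})\big)e^{-(1+\delta)u_{i-1}}\ge e^{-(1+\delta)u_i}.$$
Finally, $P(|Z_1|\ge1/T)\ge1/2$, so $\ell\ge\ell_J/2\ge e^{-(1+\delta+o(1))\sqrt{2T}}$.

*Three or more dimensions.* Use the fixed threshold given by $\epsilon^{p-2}=L^2/T$. By (10),
$$\ell'\le(L^2/T)^{2/(p-2)}+e^{-cL^2}+e^{-T}.$$

For the lower bound, Brownian motion started at $x$ ever enters the ball of radius $w$ with probability at most $(w/|x|)^{p-2}$. For any $\epsilon>0$, therefore,
$$P\Big(\min_{m\le t\le2m}|Z_t|\le\epsilon\Big)\le(\sqrt2\,\epsilon)^{p-2}E|\xi|^{2-p}=\frac{\epsilon^{p-2}}{\Gamma(p/2)}\le2\epsilon^{p-2}.$$
Take $\epsilon^{p-2}=1/(8T)$ and sum over at most $2T$ dyadic blocks. This gives $\ell\ge\epsilon^2/2$, with no hidden dependence on $p$. The three cases establish

**Lemma 3** *For fixed $p$, both $-\ln\ell$ and $-\ln\ell'$ are asymptotic to $2T/5$ if $p=1$, to $\sqrt{2T}$ if $p=2$, and to $2L/(p-2)$ if $p\ge3$. Moreover, for large $N$, $\ell\ge T^{-2/(p-2)}/128$ simultaneously for all $p\ge3$.*

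## V. SCALAR AND MULTIVARIATE MODELS

The optimal ratio balances the value of an excursion against the cost of a return. Define
$$\Lambda=\begin{cases}\frac25\ln N,&\alpha=0,\ p=1,\\[2pt] \sqrt{2\ln N},&\alpha=0,\ p=2,\\[2pt] \frac p{p-2}\ln\ln N,&\alpha=0,\ p\ge3,\\[2pt] \ln\ln N,&\alpha>0.\end{cases} \tag{12}$$
For large $N$, the equation $F(\hat\rho)=\Lambda$ has a unique root $\hat\rho>\rho_0$. We show that $\rho^\alpha(N,p)/\hat\rho\to1$ uniformly in $p$. By passing to subsequences, we may assume that $p$ is constant or tends to infinity.

Errors will be measured against $Q=p+\hat\rho\ln\hat\rho$. By (3),
$$\tfrac12\hat\rho\ln\hat\rho\le\Lambda\le\tfrac12(p+\hat\rho)\ln\hat\rho. \tag{13}$$
Hence $\hat\rho\le2\Lambda$ and $Q\ge\Lambda/\ln(2\Lambda)\to\infty$. It follows that
$$\hat\rho+\ln p+\ln\Lambda+\hat\rho\ln(2\Lambda/\hat\rho)=o(Q). \tag{14}$$
Only the last term needs comment. If $\hat\rho\ge\Lambda/\ln^3\Lambda$, it is $O(\hat\rho\ln\ln\Lambda)=o(\hat\rho\ln\hat\rho)$. Otherwise it is $O(\Lambda/\ln^2\Lambda)$.

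When $\alpha=0$ we also have
$$\ln\ell=L-\Lambda+o(Q),\qquad\ln\ell'=L-\Lambda+o(Q). \tag{15}$$
For constant $p$ this follows from Lemma 3, since then $Q\sim2\Lambda$. For $p\to\infty$, both logs lie between $-2L/(p-2)-5$ and $0$, and $L-\Lambda=-2L/(p-2)$. All of these are $o(Q)$, because (13) gives $L/p\le\Lambda/p\le\ln\hat\rho+Q/p$.

Fix $0<\epsilon<1/3$ and put $\rho_\pm=(1\pm\epsilon)\hat\rho$. Both exceed 2. By (3),
$$F(\rho_+)\ge\Lambda+c_\epsilon Q,\qquad F(\rho_-)\le\Lambda-c_\epsilon Q.$$

At $\rho_+$, the last term of (7) is at most $\exp\{L-\Lambda-c_\epsilon Q+o(Q)\}$. If $\alpha=0$, this is $o(\ell)$ by (15). If $\alpha>0$, it tends to zero. In either case $V_N(\rho_+)\le e^\alpha$ eventually.

At $\rho_-$, use (8) with $b=3\sqrt\Lambda$. By (1) and (14),
$$\rho_-r(b+1)\le\tfrac12\rho_-\ln\Lambda+C\rho_-=\tfrac12\rho_-\ln\rho_-+o(Q).$$
By (13), the middle expression is also at most $(1+o(1))\Lambda$. Since $(p-1)k(\rho_-)\le\Lambda$, we have $B\ge e^{2\Lambda}\ge2$ eventually. Moreover,
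$$\Delta\ge\exp\{L-F(\rho_-)-o(Q)\}\ge\exp\{L-\Lambda+c_\epsilon Q-o(Q)\}. \tag{16}$$
If $\alpha=0$, then $\rho_-\ell'=o(\Delta)$ by (15). If $\alpha>0$, then $\Delta\to\infty$. In either case $V_N(\rho_-)>e^\alpha$ eventually. Lemma 1 now gives

**Theorem 1** *Consider $p$ independent Gaussian coordinates with known variance and origin-covering interval experts. Fix $\alpha\ge0$ and define $\Lambda$ by (12). As $N\to\infty$, uniformly in $p\ge1$, the optimal sequential ratio $\rho^\alpha(N,p)$ is asymptotic to the root of*
$$p\,k(\rho)+\tfrac12\rho\ln\rho=\Lambda.$$

For fixed $p$ the root is asymptotic to $2\Lambda/\ln\Lambda$, which gives the middle column of Table 1. If instead $L/p\to\kappa<\infty$, divide the equation by $p$. By (3) the root stays bounded, and so $k(\hat\rho)\to\kappa$. If $L/p\to\infty$, the root diverges by (13). Thus we have

**Corollary 1** *In the setting of Theorem 1, let $N\to\infty$ with $(\ln\ln N)/p\to\kappa\in[0,\infty]$. If $\kappa<\infty$, then $\rho^\alpha(N,p)$ converges to the root of $K(\rho)=e^{-\kappa}$, which equals $\rho_0$ exactly when $\kappa=0$. If $\kappa=\infty$, then $\rho^\alpha(N,p)\to\infty$.*

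The same bounds settle the scalar problem with integer regret, for which [14] obtains the ratio 2 when $n$ is known. There the expert's regret is a whole number $\tilde R\ge1$ of bits, and (1) gives $R\le\tilde R\ln2\le R+2$. A code satisfying (4) with $\alpha=\ln2$ thus has integer ratio at most $\rho+2$. Conversely, an integer ratio of $\rho$ forces $V_N(\rho)\le e^{2\rho}$. Taking $\Lambda=L$ in (14) and (16) rules this out at $\rho_-$. The best integer ratio over all $n\le N$ is therefore asymptotic to $2\ln\ln N/\ln\ln\ln N$.

## VI. CODES WITH NO HORIZON

Now fix $p$ and a nondecreasing sequence $\rho_n\ge2$, $n\ge1$. We ask for one code whose regret is at most a constant times $\rho_nR(Z_n)$ for every $n$. Let $\gamma(\rho)$ equal $1$ if $p=1$, $\ln\rho$ if $p=2$, and $\rho^{p/2-1}$ if $p\ge3$. The answer depends on the series
$$\sum_{n\ge1}\frac1{\rho_n^{p/2}+n\,\gamma(\rho_n)}. \tag{17}$$
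The probabilistic part of the argument is a lower-class test in the tradition of [4], [6] and [13]. We derive the form needed for the Gaussian walk.

For $m=2^j\ge2$ and $\rho\ge2$, put $w=\sqrt{m/\rho}$. Let $A(m,\rho)$ be the event that $|S_n|\le w$ for some integer $n\in[m,2m)$. The expected number of such visits is of order $m\rho^{-p/2}$, and
$$w^*:=\sum_{i=0}^mP(|S_i|\le w)\asymp1+\sum_{i=1}^m\min\{1,(w^2/i)^{p/2}\}\asymp1+m\rho^{-p/2}\gamma(\rho).$$
Inequality (9) bounds $P(A(m,\rho))$ below.

For an upper bound, count the visits to the ball of radius $2w$ during $[m,3m]$. Given the past at time $m/2$, their mean number is at most $Cm\rho^{-p/2}$. Given a first visit to the smaller ball during $[m,2m)$, it is at least $w^*$. Therefore
$$P(A(m,\rho))\asymp\frac m{\rho^{p/2}+m\gamma(\rho)},\qquad P(A(m,\rho)\mid Y_1,\ldots,Y_{m/2})\le C\,P(A(m,\rho)). \tag{18}$$
By Cauchy condensation, (17) converges exactly when $\sum_jP(A(2^j,\rho_{2^j}))$ does.

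Suppose first that (17) diverges. For any $\lambda\ge1$, the events $A_j=A(2^j,\lambda\rho_{2^{j+1}})$ satisfy $\sum P(A_j)=\infty$. By (18), $P(A_i\cap A_j)\le CP(A_i)P(A_j)$ for $|i-j|\ge2$. Under these two conditions, the Kochen–Stone lemma [7] shows that infinitely many $A_j$ occur with positive probability. The Hewitt–Savage zero–one law raises this probability to one. Since $\lambda$ is arbitrary, $\liminf\rho_n|Z_n|^2=0$ almost surely.

A code with ratio $C\rho_n$ has $M_n\ge\exp(-C\rho_n|Z_n|^2/2)$. The almost sure limit of this martingale is therefore at least one. By Fatou's lemma $M_1\ge1$, and since $EM_1=1$ we get $M_1=1$ almost surely. But $G_{C\rho_1}(Z_1)>1$ with positive probability, so no such code exists.

Suppose instead that (17) converges, and put $\rho'_n=\rho_{2^j}$ for $2^j\le n<2^{j+1}$. By (18) and the Borel–Cantelli lemma, $\rho'_n|Z_n|^2\ge1/2$ for all large $n$, almost surely. Also $R\ge c\psi$, and almost surely no $Z_n$ is zero. Hence $X=\inf_n\rho'_nR(Z_n)$ is almost surely positive.

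The right side of (6) is at most $e^{-\rho}$ when $\rho$ is large. For large $\lambda$ and every bounded stopping time $\tau\ge1$, (5) and (6) thus give
$$EG_{\lambda\rho'_\tau}(Z_\tau)\le Ee^{-\lambda X/2}+\sum_{j\ge0}e^{-\lambda\rho_{2^j}}.$$
Convergence of (17) implies $\sum_j\rho_{2^j}^{-p/2}<\infty$, because $\gamma(\rho)\le\rho^{p/2}$. Both terms therefore tend to zero as $\lambda\to\infty$, and Lemma 1 supplies the code. This proves

**Theorem 2** *In the Gaussian model of Section II, fix $p$ and a nondecreasing sequence $\rho_n\ge2$. There exist a constant $C$ and a sequential code with regret at most $C\rho_nR(Z_n)$, for all data and all $n\ge1$, if and only if the series (17) converges.*

Substituting the rates in the last column of Table 1 makes (17) diverge. Any higher power of them makes it converge.

## VII. DISCUSSION

Three points stand out.

First, coding each parameter separately is optimal when $n$ is known, but applying one scalar code to every coordinate is far from optimal here. That construction has exactly the ratio of the scalar code, as one sees by giving all coordinates the same data. Its ratio is thus at least $(\frac45-o(1))\ln N/\ln\ln N$. A joint code for only three coordinates attains $(6+o(1))\ln\ln N/\ln\ln\ln N$.

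Second, the cost has two sources. One is that a code must cover about $\ln N$ scales of sample size. This is the familiar iterated-logarithm effect of [10] and [1]. No fixed allowance removes it, and it sets the threshold in Corollary 1. The other source is that the expert has no regret at the origin. This produces the different rates in fixed dimensions, and Theorem 1 shows that any positive allowance removes it to first order. It also makes an upper bound on the sample size very valuable. For one mean, such a bound reduces the ratio from more than quadratic to less than logarithmic.

Finally, Theorem 1 is a first-order statement about slowly growing functions, and it should not be read as a numerical approximation at ordinary sample sizes. The optimal codes are defined by backward induction. We do not know a closed-form code that attains these rates.
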